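# The maximum degree of an $\mathbf R_0$-pair on a Euclidean Jordan algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Gowda, and Tao attached an integer, the degree, to every $\mathbf R_0$-pair of linear transformations on a Euclidean Jordan algebra. They showed that the weighted horizontal linear complementarity problem is solvable when this integer is nonzero. We ask which integers occur. On every algebra $V$, they fill an interval $[-\Delta(V),\Delta(V)]$. Our main result gives the exponential growth rate on real symmetric $n\times n$ matrices:
$$\Delta(\mathcal S^n)=\Big(\frac{\pi}{2}+o(1)\Big)^{n(n+1)/2}.$$
More precisely, $\Delta(\mathcal S^n)$ is within a factor $2^{O(n)}$ of the number of complex solutions of the generic complementarity equations. Consequently, a single linear transformation can force this many solutions for almost every weight and right-hand side. For the Lorentz cone of dimension $d$, the maximum degree is exactly $\lceil d/2\rceil$.

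## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of dimension $d$ with symmetric cone $V_+$. Given linear transformations $A,B$ on $V$, a weight $w\in V_+$, and $q\in V$, the *weighted horizontal linear complementarity problem* wHLCP$(A,B,w,q)$ asks for $(x,y)$ with
$$x\ge 0,\quad y\ge 0,\quad x\circ y=w,\quad Ax+By=q .$$
Chi, Gowda, and Tao [3] call $\{A,B\}$ an *$\mathbf R_0$-pair* if zero is the only solution when $w=q=0$. They define its *degree* $\deg(A,B)$ as the topological index at the origin of
$$\Theta(x,y)=\big(x-(x-y)^+,\ Ax+By\big),$$
and prove that a nonzero degree implies solvability for every $(w,q)$.

The classes of pairs introduced in [3], the $\mathbf R$-pairs and $\mathbf P$-pairs, have degree $\pm1$. A larger degree says more, because $|\deg(A,B)|$ bounds the number of solutions from below for almost every $(w,q)$. This paper asks how large the degree can be on a given algebra. We put
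$$\Delta(V):=\sup\big\{|\deg(A,B)| : \{A,B\}\text{ is an $\mathbf R_0$-pair on }V\big\}.$$

For the standard linear complementarity problem on $\mathbb R^n$, matrices of high degree were studied by Howe [9] and Morris [11]. There, one counts $2^n$ complementary cones with signs. No such finite list of cones is available in a simple algebra of dimension greater than one, and we know of no earlier study of the maximum degree in that setting.

On the algebra $\mathcal S^n$ of real symmetric matrices, the closest work concerns *complex* solutions. Nie, Ranestad, and Sturmfels [12] identified the algebraic degrees of semidefinite programming with the bidegrees of the variety $XY=0$. Graf von Bothmer and Ranestad [1] gave a formula for these numbers, and Fawzi and Safey El Din [7] deduced that some of them exceed $2^{n^2/20}$ for large even $n$. Such counts can bound $\Delta(\mathcal S^n)$ only from above. For a lower bound, the solutions must be real and positive semidefinite, and their indices must not cancel. We show that these three requirements together cost only a factor $2^{O(n)}$.

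Let $N_n$ be the degree of the variety $XY=0$. We prove the following.

- On every $V$, the degrees of $\mathbf R_0$-pairs are exactly the integers between $-\Delta(V)$ and $\Delta(V)$.
- On $\mathcal S^n$,
$$\frac{N_n}{n^3\,16^n}\le\Delta(\mathcal S^n)\le\frac{N_n}{2}\qquad\text{and}\qquad \lim_{n\to\infty}\Delta(\mathcal S^n)^{1/\dim\mathcal S^n}=\frac\pi2 .$$
- On the Jordan spin algebra $\mathcal L^d$, we have $\Delta(\mathcal L^d)=\lceil d/2\rceil$.

The proof draws on several known ideas. Real solutions were obtained from toric degenerations by Sturmfels [16], and were counted with signs by Soprunova and Sottile [14]. Nonintersecting paths arise in Conca's degeneration of symmetric determinantal varieties [4], and degenerating a sum of rank-one matrices term by term goes back to [5, 17]. Our truncation argument is an elementary form of wall crossing for real projections; see Okonek and Teleman [13]. The new ingredient is a linear system for which every complex solution can be located, its index controlled, and a large set of solutions of equal index separated from the others.

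Section 2 collects the degree-theoretic tools, and Section 3 treats general algebras. Section 4 describes $N_n$ and its growth. The main result is proved in Section 5, and Section 6 deals with the spin algebra.

## 2 Preliminaries

We refer to [6] for Euclidean Jordan algebras. The unit of $V$ is $e$, the projection of $u$ onto $V_+$ is $u^+$, and $u^-:=u^+-u$, $|u|:=u^++u^-$. The map $u\mapsto(u^+,u^-)$ is a homeomorphism of $V$ onto
$$\mathcal C:=\{(x,y):x\ge0,\ y\ge 0,\ x\circ y=0\},$$
with inverse $(x,y)\mapsto x-y$. We identify a pair $\{A,B\}$ with the linear map $T(x,y)=Ax+By$ and set
$$f_T(u):=T(u^+,u^-).$$
This map is Lipschitz and positively homogeneous. It is smooth on the set of invertible elements, whose complement has measure zero.

### 2.1 Degree theory

The pair $T$ is an $\mathbf R_0$-pair exactly when $f_T$ vanishes only at $0$. In that case $f_T$ is proper, and we write $\deg f_T$ for its degree. The $\mathbf R_0$ property and the degree both persist under small perturbations of $T$.

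Call $z=(x,y)\in\mathcal C$ *regular* if $x-y$ is invertible and $f_T'(x-y)$ is nonsingular. Its *index* is then $\varepsilon(z):=\operatorname{sgn}\det f_T'(x-y)$. Call $q$ a *regular value* if every $z\in\mathcal C$ with $Tz=q$ is regular. Almost every $q$ is a regular value, by Sard's theorem and because Lipschitz maps preserve null sets. For an $\mathbf R_0$-pair and a regular value $q$,
$$\deg f_T=\sum_{z\in\mathcal C,\ Tz=q}\varepsilon(z),\tag{1}$$
and the sum is finite.

**Proposition 1.** *For an $\mathbf R_0$-pair, $\deg(A,B)=(-1)^d\deg f_T$.*

**Proof.** For $s\in[0,1]$, the maps
$$h_s(m,u):=\Big(m+\tfrac12(s|u|+u),\ m+\tfrac12(s|u|-u)\Big)$$
are homeomorphisms of $V\times V$ fixing the origin. Since $h_0$ is linear with determinant $(-1)^d$, the map $h_1$ has index $(-1)^d$. Moreover,
$$\Theta(h_1(m,u))=\big(m,\ (A+B)m+f_T(u)\big).$$
The term $(A+B)m$ can be removed by a homotopy that creates no new zeros. Hence $\Theta\circ h_1$ has index $\deg f_T$. ∎

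After a perturbation we may assume that $A$ is invertible. Multiplication by $A^{-1}$ then gives a pair $\{I,-M\}$ with the same absolute degree. So $\Delta(V)$ is also the largest absolute LCP-degree of a single transformation $M$ in the sense of [3].

### 2.2 A truncation argument

The next result turns partial sums of (1) into degrees of other pairs.

**Proposition 2.** *Let $T$ be an $\mathbf R_0$-pair with regular value $q$. Let $\ell$ be a linear functional on $V\times V$ that is positive at every $z\in\mathcal C$ with $Tz=\pm q$. Suppose $\tau>0$ differs from $\ell(z)$ for every $z\in\mathcal C$ with $Tz=q$. Then $T_\tau z:=Tz-\tau^{-1}\ell(z)q$ is an $\mathbf R_0$-pair, and*
$$\deg f_{T_\tau}=\sum_{z\in\mathcal C,\ Tz=q,\ \ell(z)<\tau}\varepsilon(z).$$

**Proof.** Suppose $0\ne z'\in\mathcal C$ and $T_\tau z'=sq$ with $s\in\{0,1\}$. Then $Tz'=cq$, where $c=s+\ell(z')/\tau$. The $\mathbf R_0$ property gives $c\neq0$. Applying the hypothesis on $\ell$ to $z'/|c|$, we get $\ell(z')>0$, and hence $c>0$. Thus $z:=z'/c$ lies in $\mathcal C$ and satisfies
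$$Tz=q,\qquad c\,\big(1-\ell(z)/\tau\big)=s .$$
This is impossible for $s=0$, so $T_\tau$ is an $\mathbf R_0$-pair. For $s=1$, the solutions are exactly the points $z/(1-\ell(z)/\tau)$ with $z\in\mathcal C$, $Tz=q$, and $\ell(z)<\tau$.

Let $z=(u^+,u^-)$ be such a point, and let $\lambda$ be the derivative at $u$ of $v\mapsto\ell(v^+,v^-)$. Homogeneity gives $f_T'(u)u=q$ and $\lambda(u)=\ell(z)$. Therefore
$$f_{T_\tau}'(u)v=f_T'(u)\big(v-\tau^{-1}\lambda(v)u\big),\qquad \det f'_{T_\tau}(u)=\big(1-\ell(z)/\tau\big)\det f_T'(u).$$
Both derivatives are constant along the ray through $u$. So the index is preserved, and (1) applies. ∎

## 3 The set of degrees of $\mathbf R_0$-pairs

**Proposition 3.** *The following hold on every Euclidean Jordan algebra $V$.*

*(a) For an $\mathbf R_0$-pair and almost every $(w,q)\in V_+\times V$, the number of solutions of* wHLCP$(A,B,w,q)$ *lies between $|\deg(A,B)|$ and $2^d$. In particular, $\Delta(V)\le 2^d$.*

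*(b) Every integer in $[-\Delta(V),\Delta(V)]$ is the degree of an $\mathbf R_0$-pair.*

*(c) If $U$ is a subalgebra of $V$ containing $e$, then $\Delta(U)\le\Delta(V)$.*

**Proof.** (a) By Sard's theorem, it suffices to consider regular values $(w,q)$ of the polynomial map $(x,y)\mapsto(x\circ y,Ax+By)$ with $w>0$. The solutions are then nonsingular zeros of $d$ quadratic and $d$ linear equations. By Bézout's theorem, there are at most $2^d$ of them.

The proof of [3, Theorem 1] shows that the solutions are the zeros of
$$(x,y)\mapsto\big(x+y-\sqrt{x^2+y^2+2w},\ Ax+By-q\big),$$
and that this map has degree $\deg(A,B)$ on a large ball. At a zero, $x+y$ is interior to $V_+$. The derivative of the first component there is
$$(x',y')\mapsto L_{x+y}^{-1}(x'\circ y+x\circ y'),$$
where $L_{x+y}$ is multiplication by $x+y$. Each zero is thus nonsingular and contributes $\pm1$ to the degree.

(b) Take $T$ with $|\deg f_T|=\Delta(V)$ and a regular value $q$. A small generic perturbation $\ell$ of $\langle e,x+y\rangle$ is positive on $\mathcal C\setminus\{0\}$ and takes distinct values at the solutions of $Tz=q$ in $\mathcal C$. By Proposition 2, as $\tau$ increases, $\deg f_{T_\tau}$ moves from $0$ to $\deg f_T$ in steps of $\pm1$. Composing a pair with a reflection of $V$ reverses the sign of its degree.

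(c) Let $T_0$ be an $\mathbf R_0$-pair on $U$, and let $\Pi$ be the orthogonal projection onto $U$. Put
$$T(x,y):=T_0(\Pi x,\Pi y)+(I-\Pi)(x-y).$$
For $u_1\in U$, $u_2\in U^\perp$, and $s\in[0,1]$, the expression
$$T_0\big(\Pi(u_1+su_2)^+,\ \Pi(u_1+su_2)^-\big)+u_2$$
vanishes only when $u_1=u_2=0$. It joins $f_T$ to the product of $f_{T_0}$ and the identity of $U^\perp$. So $\deg f_T=\deg f_{T_0}$. ∎

## 4 Lattice paths and the complementarity variety

In this section and the next, $V=\mathcal S^n$ and $d=n(n+1)/2$.

A *cell* is a pair $(a,b)$ with $1\le a\le b\le n$. Its *row* is $a$ and its *level* is $b-a$. A *path of order $i$* starts at $(1,i)$, takes steps $(a,b)\to(a+1,b)$ or $(a,b)\to(a,b-1)$, and stops at level $0$. It has one cell at each of the levels $0,\dots,i-1$.

For $\alpha\subseteq\{1,\dots,n\}$, let $\psi_\alpha$ be the number of families $(P_i)_{i\in\alpha}$ of pairwise disjoint paths, with $P_i$ of order $i$. In such a family,
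$$\text{if } i<j,\text{ then $P_j$ has a larger row than $P_i$ at every level } r<i. \tag{2}$$
Indeed, this holds at level $i-1$, and the difference of the rows changes by at most one at each step without vanishing. The Lindström–Gessel–Viennot lemma (see [15]) now gives
$$\psi_\alpha=\sum_{|\gamma|=|\alpha|}\det\left[\binom{i-1}{a-1}\right]_{i\in\alpha,\ a\in\gamma},\tag{3}$$
where $\gamma$ runs over subsets of $\{1,\dots,n\}$. In particular, $\psi_\emptyset=\psi_{\{1,\dots,n\}}=1$. Writing $\bar\alpha$ for the complement of $\alpha$, we define
$$N_n:=\sum_\alpha\psi_\alpha\psi_{\bar\alpha}.$$
The first values are $2,\ 6,\ 28,\ 204,\ 2328$.

Let $W$ be the set of pairs $(X,Y)$ of complex symmetric $n\times n$ matrices with $XY=0$. It contains $\mathcal C$. We use two published facts about it.

- The irreducible components of $W$ are the sets $W_r=\{(X,Y)\in W:\operatorname{rank}X\le n-r,\ \operatorname{rank}Y\le r\}$ for $0\le r\le n$. Each is a cone of dimension $d$ [12, Section 3].
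- For $0<r<n$, the coefficients of the bidegree of $W_r$ are the numbers $\delta(m,n,r)=\sum\psi_\alpha\psi_{\bar\alpha}$, summed over the sets $\alpha$ of size $n-r$ whose elements add up to $m$ [1, Theorem 1.1 and Proposition 2.1]. Here $\psi_\alpha$ is the number (3); see [1, Section 4].

The degree of a bihomogeneous cone is the sum of the coefficients of its bidegree, and $W_0$, $W_n$ are linear spaces. So the degrees of the components of $W$ add up to $N_n$.

For a pair $T$ and $q\ne0$, let $\mathcal Z(T,q)$ be the projectivization of $\{z\in W:Tz\in\mathbb Cq\}$.

**Proposition 4.** *(a) The set $\mathcal Z(T,q)$ has at most $N_n$ isolated points. If it has $N_n$ isolated points, it has no other points.*

*(b) Let $\phi$ be a smooth map from an open subset of $\mathbb R^d$ into the real points of $W$, and let $z=(X,Y)=\phi(p)$. Suppose that $Tz=\pm q$, that $X-Y$ is invertible, and that $(T\phi)'(p)$ is nonsingular. Then $z$ represents an isolated point of $\mathcal Z(T,q)$.*

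**Proof.** (a) By the refined Bézout inequality [8, Example 8.4.2], a linear section of an irreducible projective variety has at most as many irreducible components as the degree of the variety. Hence $\mathcal Z(T,q)$ has at most $N_n$ irreducible components.

(b) After an orthogonal change of basis, $X=X_1\oplus0$ and $Y=0\oplus Y_2$, with $X_1,Y_2$ invertible. The linearized equation $X'Y+XY'=0$ says, in block form, that
$$Y'_{11}=0,\qquad X'_{22}=0,\qquad X'_{12}Y_2+X_1Y'_{12}=0.$$
Its solution space has dimension $d$, so it equals the range of $\phi'(p)$, on which $T$ is injective. The Jacobian matrix of the system $XY=0$, $Tz=\pm q$ therefore has full column rank at $z$. Thus $z$ is isolated among the complex solutions of this system, and these form an affine chart of $\mathcal Z(T,q)$. ∎

We next express $N_n$ as a ratio of volumes. Let $\mathcal B_n:=\{X\in\mathcal S^n:\operatorname{tr}|X|\le1\}$ be the nuclear norm ball.

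**Proposition 5.** *We have*
$$N_n=\frac{\operatorname{vol}\mathcal B_n}{\operatorname{vol}(\mathcal B_n\cap\mathcal S^n_+)}\qquad\text{and}\qquad\lim_{n\to\infty}N_n^{1/d}=\frac\pi2.$$

**Proof.** Let $p_i(\lambda):=\lambda^{i-1}\exp(-|\lambda|)/(i-1)!$. For $|\alpha|=k$, put
$$\Phi_\alpha:=\int_{0<\lambda_1<\dots<\lambda_k}\det[p_i(\lambda_b)]_{i\in\alpha,\ b\le k}\,d\lambda .$$
We first show that
$$\Phi_\alpha=\psi_\alpha\prod_{i\in\alpha}2^{1-i}.\tag{4}$$

De Bruijn's formula [2] expresses an ordered integral of a determinant of probability densities as a Pfaffian. This Pfaffian depends only on the numbers $\mathbb E\operatorname{sgn}(\xi_j-\xi_i)$, where the $\xi_i$ are independent and have the given densities. The same formula holds for sums [15]. In view of (3), it suffices to show that these numbers agree for gamma variables $\Gamma_i$, with densities $p_i$ on $(0,\infty)$, and for binomial variables $\mathsf B_{i-1}$. Here $\mathsf B_m$ counts the heads in $m$ fair tosses.

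By the symmetry of the binomial law,
$$\mathbb E\operatorname{sgn}(\mathsf B_{j-1}-\mathsf B_{i-1})=\mathbb E\operatorname{sgn}(\mathsf B_{i+j-2}-i+1).$$
Now view $\Gamma_i$ and $\Gamma_j$ as arrival times in two independent Poisson processes. Then $\Gamma_i<\Gamma_j$ exactly when at least $i$ of the first $i+j-1$ arrivals belong to the first process. Hence
$$\mathbb E\operatorname{sgn}(\Gamma_j-\Gamma_i)=\mathbb E\operatorname{sgn}\big(\mathsf B_{i+j-1}-i+\tfrac12\big).$$
Conditioning on the first $i+j-2$ tosses shows that the two right-hand sides are equal. This proves (4).

By homogeneity, the two volumes are $1/d!$ times the integrals of $\exp(-\operatorname{tr}|X|)$ over $\mathcal S^n$ and $\mathcal S^n_+$. By Weyl's integration formula, their ratio is
$$\frac1{\Phi_{\{1,\dots,n\}}}\int_{\lambda_1<\dots<\lambda_n}\det[p_i(\lambda_b)]_{i,b\le n}\,d\lambda .$$
On the region where exactly $m$ of the $\lambda_b$ are negative, expand the determinant along its first $m$ columns. The minor with row set $\alpha$ has Laplace sign
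$$(-1)^{\sum_{i\in\alpha}(i-1)+\binom m2}.$$
The same sign appears when the negative variables are replaced by their absolute values and put in increasing order. So the integral equals $\sum_\alpha\Phi_\alpha\Phi_{\bar\alpha}$, and (4) shows that the ratio is $N_n$.

For the volume defined by the trace inner product, Kabluchko, Prochno, and Thäle [10, Theorem 3.1, with $p=\beta=1$] proved that
$$(\operatorname{vol}\mathcal B_n)^{1/d}\sim\pi^{3/2}\exp(1/4)\,n^{-3/2}.$$
The gamma integral of the cone [6, Theorem VII.1.1] gives
$$\operatorname{vol}(\mathcal B_n\cap\mathcal S^n_+)=\frac{(2\pi)^{(d-n)/2}}{d!}\prod_{j=1}^n\Gamma\Big(\frac{j+1}2\Big).$$
By Stirling's formula, the $d$th root of this is asymptotic to $2\pi^{1/2}\exp(1/4)\,n^{-3/2}$. The quotient tends to $\pi/2$. ∎

## 5 The main result

**Theorem 1.** *For every $n\ge1$,*
$$\frac{N_n}{n^3\,16^n}\le\Delta(\mathcal S^n)\le\frac{N_n}2 .$$
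*Consequently, $\Delta(\mathcal S^n)^{1/d}\to\pi/2$ as $n\to\infty$.*

The proof needs some terminology. We call the $2d$ coordinates $X_{ab},Y_{ab}$ ($a\le b$) of $z=(X,Y)$ *sites*, and write $z_v$ for the value of $z$ at the site $v$. A site has the row and level of its cell, and it lies on the $X$-side or on the $Y$-side.

A *configuration* $\sigma$ consists of a set $\alpha$ and paths $P_1,\dots,P_n$, with $P_i$ of order $i$, such that each of the families $(P_i)_{i\in\alpha}$ and $(P_i)_{i\in\bar\alpha}$ is pairwise disjoint. There are $N_n$ configurations. We place $P_i$ on the $X$-side if $i\in\alpha$, and on the $Y$-side otherwise.

A configuration occupies a set $\sigma_r$ of $n-r$ sites at level $r$. Of these, $k_r:=\#\{i\in\alpha:i>r\}$ lie on the $X$-side. The numbers $k_r$ determine $\alpha$, and so, by (2), the occupied sites determine $\sigma$.

Let $\beta$ be the sum of the rows of the occupied $X$-sites minus the sum of the rows of the occupied $Y$-sites. The *type* of $\sigma$ is $(\alpha,\sigma_0,\sigma_1,\beta)$.

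**Proof of Theorem 1.** The limit follows from the two bounds and Proposition 5.

For the upper bound, let $T$ be an $\mathbf R_0$-pair, and choose $q$ so that $q$ and $-q$ are both regular values. By (1), each of the equations $Tz=\pm q$ has at least $|\deg f_T|$ solutions in $\mathcal C$. Since $\mathcal C\cap(-\mathcal C)=\{0\}$, these solutions represent distinct points of $\mathcal Z(T,q)$. They are isolated, by Proposition 4(b) with $\phi(u)=(u^+,u^-)$. Hence $2|\deg f_T|\le N_n$.

For the lower bound, we first count types. There are $2^n$ choices of $\alpha$ and at most $4^n$ choices of $\sigma_0$. These determine the last cell of each path, which leaves at most $2^{n-1}$ choices of $\sigma_1$. The row of $P_i$ at level $r$ lies between $1$ and $i-r$. So, given $\alpha$, the integer $\beta$ takes at most $\binom{n+1}3+1\le n^3$ values. We may therefore fix a type $\mathfrak t$ for which the number $\nu$ of configurations satisfies
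$$\nu\ge\frac{2N_n}{n^3\,16^n}.\tag{5}$$
We shall construct two $\mathbf R_0$-pairs whose degrees differ by $\nu$.

*Step 1: A linear system.* Choose positive numbers $\theta_0,\dots,\theta_{n-1}$ such that $1,\theta_0,\dots,\theta_{n-1}$ are linearly independent over $\mathbb Q$. For a site $v$ of row $a$ and level $r$, let $t_v:=a+\theta_r$ on the $X$-side and $t_v:=-(a+\theta_r)$ on the $Y$-side. Let $\kappa_v:=1$ at positive levels. The signs $\kappa_v=\pm1$ at level $0$ will be chosen shortly.

Define $F:\mathcal S^n\times\mathcal S^n\to\mathbb R^d$ and $q\in\mathbb R^d$ by
$$F_{r,k}(z):=\sum_{v\text{ of level }r}\kappa_v\,t_v^{-k}z_v,\qquad q_{r,k}:=\begin{cases}1,&k=0,\\0,&k>0,\end{cases}$$
for $0\le r<n$ and $0\le k<n-r$. We identify $\mathbb R^d$ with $\mathcal S^n$ by a fixed linear isomorphism.

Restricted to the sites of a configuration $\sigma$, the map $F$ consists of one invertible Vandermonde block for each level. So $Fz=q$ has a unique solution $z^\sigma$ supported on these sites. Recall that, for distinct numbers $t_1,\dots,t_m$,
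$$\sum_{i}\frac{t_i^{\,j}}{\prod_{l\ne i}(t_i-t_l)}=\begin{cases}0,&0\le j<m-1,\\ 1,&j=m-1,\\ t_1+\dots+t_m,&j=m.\end{cases}$$
It follows that
$$z^\sigma_v=\kappa_v\prod_{v'\in\sigma_r\setminus\{v\}}\Big(1-\frac{t_{v'}}{t_v}\Big)^{-1}\quad(v\in\sigma_r),\qquad\sum_{v\in\sigma_r}\kappa_vt_vz_v^\sigma=\sum_{v\in\sigma_r}t_v.\tag{6}$$
In particular, the vectors $z^\sigma$ have distinct supports.

By (2) and (6), the sign of $z_v^\sigma$ for $v\in P_i$ is $\kappa_vs_i$, where
$$s_i:=(-1)^{\#\{j>i\,:\,P_j\text{ is on the same side as }P_i\}}$$
depends only on $i$ and $\alpha$. Let $\eta_i$ be the sign of $z^\sigma$ at the level $0$ site of $P_i$. Call $\sigma$ *positive* if all $\eta_i=1$, and *negative* if all $\eta_i=-1$. The configurations of type $\mathfrak t$ share $\alpha$ and $\sigma_0$, so we can choose the signs $\kappa_v$ at level $0$ to make all of them positive. We fix such a choice.

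*Step 2: A functional that separates types.* Let
$$\ell_0(z):=\sum_v\kappa_vt_vz_v+\ell_1(z),$$
where $\ell_1$ is a linear function of the coordinates at levels $0$ and $1$. By (6),
$$\ell_0(z^\sigma)=\beta+\sum_r\theta_r(2k_r-n+r)+\ell_1(z^\sigma).$$
The last term depends only on $(\sigma_0,\sigma_1)$. Thus $\ell_0(z^\sigma)$ depends only on the type of $\sigma$.

Two different types with the same $(\sigma_0,\sigma_1)$ give different values, by the choice of the $\theta_r$. For two types with different $(\sigma_0,\sigma_1)$, equality of the values confines $\ell_1$ to an affine hyperplane. Choose $\ell_1$ outside these finitely many hyperplanes and close to a large positive multiple of $\operatorname{tr}X+\operatorname{tr}Y$. Then $\ell_0$ distinguishes the types. Moreover, $\ell_0(z^\sigma)>0$ for positive $\sigma$, and $\ell_0(z^\sigma)<0$ for negative $\sigma$.

*Step 3: Monomial maps and their Jacobians.* Let $G$ range over the $d$-dimensional space of real upper triangular $n\times n$ matrices. Define $\mu_\sigma(G)\in\mathcal S^n\times\mathcal S^n$ to have the value $\eta_iG_{ai}G_{bi}$ at the site $(a,b)$ of $P_i$, and the value $0$ at unoccupied sites.

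There is a unique $G^\sigma$ with positive diagonal such that $\mu_\sigma(G^\sigma)=z^\sigma$. Indeed, the level $0$ site of $P_i$ determines one entry of column $i$ up to sign, and each higher site determines one new entry.

We claim that *$(F\mu_\sigma)'(G^\sigma)$ is nonsingular for every $\sigma$, and that its determinant has the same sign for all $\sigma$ of type $\mathfrak t$.*

Order the occupied sites first by path and then by level. The determinant is the product of the corresponding minor of $F$ and one Jacobian for each path. The minor of $F$ is nonzero. Its sign is determined by the $\kappa_v$ with $v\in\sigma_0$ and by the relative order of the numbers $1/t_v$ at each level. By (2), this sign depends only on $\alpha$ and $\sigma_0$.

The Jacobian for $P_i$ is
$$\det E\cdot\frac{\prod_{v\in P_i}z_v^\sigma}{\prod_{a\le i}G^\sigma_{ai}},\tag{7}$$
where $E$ is the $i\times i$ matrix whose row for the cell $(a,b)$ is the sum of the $a$th and $b$th coordinate vectors. If $a_r$ denotes the row of $P_i$ at level $r$, then
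$$\det E=2\,(-1)^{\sum_r(a_r-1)}.\tag{8}$$
This is clear for $i=1$, and we argue by induction. If the path begins with the step to $(1,i-1)$, expand along column $i$; neither side of (8) changes on passing to the remaining path. If it begins with the step to $(2,i)$, expand along column $1$ and lower all indices by one; both sides change by the factor $(-1)^{i-1}$. This proves (8), and with it the nonsingularity.

Now let $\sigma$ have type $\mathfrak t$, and consider the three factors in (7).

- By (8), the product of the signs of $\det E$ over all paths is $(-1)^{\beta-d}$.
- The numerator has sign $s_i^{\,i-1}$.
- If $s_i=1$ or $i=1$, all factors of the denominator are positive. Otherwise, $G^\sigma_{ai}G^\sigma_{bi}<0$ at every cell $(a,b)$ of $P_i$ of positive level, and every such cell has $a\le a_1<b$. As $G^\sigma_{ii}>0$, the negative entries of the column are exactly those with $a\le a_1$. So the denominator has sign $(-1)^{a_1}$, which is determined by $\alpha$ and $\sigma_1$.

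All these signs depend only on the type. The claim follows.

*Step 4: From monomials to rank-one matrices.* Fix a path $P$ of order $i$. Working upward from level $0$, we find integers $\gamma_1,\dots,\gamma_i$ such that
$$\omega_{ab}:=\gamma_a+\gamma_b+2ab$$
vanishes on $P$. We show that $\omega_{ab}>0$ at every other cell with $b\le i$.

The path and its mirror image form a staircase from $(1,i)$ to $(i,1)$ on which $\omega$ vanishes. Let $b_a$ be the column in which this staircase passes from row $a$ to row $a+1$. Then
$$\omega_{a+1,b}-\omega_{ab}=2(b-b_a).$$
Thus, going down any column, $\omega$ decreases strictly until it meets the staircase and increases strictly after leaving it. This proves the assertion.

Let $g_1,\dots,g_n$ be the columns of $G$, and put
$$\Psi_{\sigma,0}(G):=\Big(\sum_{i\in\alpha}\eta_ig_ig_i^\top,\ \sum_{i\in\bar\alpha}\eta_ig_ig_i^\top\Big).\tag{9}$$
For $\rho>0$, let $S_\rho$ multiply $X_{ab}$ and $Y_{ab}$ by $\rho^{2ab}$. Let $G[\rho]$ be obtained from $G$ by multiplying $G_{ai}$ by $\rho^{\gamma_a}$, where $\gamma$ is the sequence belonging to $P_i$. By the preceding paragraph, $S_\rho\Psi_{\sigma,0}(G[\rho])$ is a polynomial in $(\rho,G)$ that equals $\mu_\sigma(G)$ at $\rho=0$.

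The substitution $G\mapsto G[\rho]$ preserves orientation. So Step 3 and the implicit function theorem give the following for all small $\rho>0$:

$(*)$ For every $\sigma$, the equation $FS_\rho\Psi_{\sigma,0}(G)=q$ has a nonsingular solution $G$ with positive diagonal. Its Jacobian has the sign found in Step 3, and $S_\rho\Psi_{\sigma,0}(G)$ lies in any neighborhood of $z^\sigma$ prescribed in advance.

We prescribe pairwise disjoint open neighborhoods, small enough for the following to hold. There are numbers $0<\tau_1<\tau_2$ such that $\ell_0$ takes values in $(\tau_1,\tau_2)$ on the neighborhoods of type $\mathfrak t$, and outside $[\tau_1,\tau_2]$ on all the others. Also, $\ell_0$ is positive on the neighborhoods of positive configurations and negative on those of negative ones. Step 2 makes this possible. We now fix $\rho$.

*Step 5: Enforcing complementarity.* For $\delta>0$, let $\langle g,h\rangle_\delta:=\sum_l\delta^{\,n-l}g(l)h(l)$. Orthogonalize the columns of an invertible $G$ from last to first:
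$$\tilde g_i:=g_i-\sum_{j>i}c_{ij}\tilde g_j,\qquad c_{ij}:=\frac{\langle g_i,\tilde g_j\rangle_\delta}{\langle\tilde g_j,\tilde g_j\rangle_\delta}.$$
Write $O(\delta^k)$ for $\delta^k$ times a function of $(\delta,G)$ that extends smoothly across $\delta=0$. We show by downward induction on $i$ that
$$\tilde g_i=g_i+O(\delta),\qquad \tilde g_i(l)=O(\delta^{\,l-i})\quad(l>i).$$
If this holds for all $j>i$, then
$$\langle\tilde g_j,\tilde g_j\rangle_\delta=\delta^{\,n-j}\big(G_{jj}^2+O(\delta)\big),\qquad\langle g_i,\tilde g_j\rangle_\delta=O(\delta^{\,n-i}),$$
the second because $g_i(l)=0$ for $l>i$. Hence $c_{ij}=O(\delta^{\,j-i})$, which gives both statements for $i$.

Define $\Psi_{\sigma,\delta}$ by (9) with $\tilde g_i$ in place of $g_i$. It is smooth in $(\delta,G)$ up to $\delta=0$. By the implicit function theorem, $(*)$ remains true for $\Psi_{\sigma,\delta}$ when $\delta>0$ is small. Denote the resulting solution by $G^\sigma_\delta$. Put
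$$D:=\operatorname{diag}\big(\delta^{(n-l)/2}\big)_{l=1}^n,\qquad K(X,Y):=(DXD,DYD),$$
and define
$$T:=FS_\rho K^{-1},\qquad \ell:=\ell_0S_\rho K^{-1},\qquad\phi_\sigma:=K\Psi_{\sigma,\delta},\qquad Z^\sigma:=\phi_\sigma(G^\sigma_\delta).$$

The vectors $D\tilde g_1,\dots,D\tilde g_n$ are nonzero and orthogonal. So $\phi_\sigma$ takes values $(X,Y)\in W$ with $X-Y$ invertible. These values lie in $\mathcal C$ exactly when $\sigma$ is positive, and in $-\mathcal C$ exactly when $\sigma$ is negative.

*Step 6: Counting.* The $N_n$ points $Z^\sigma$ are distinct and satisfy $TZ^\sigma=q$. By Proposition 4(b), they represent isolated points of $\mathcal Z(T,q)$. By Proposition 4(a), every $z\in W$ with $Tz\in\mathbb Cq$ is then a multiple of some $Z^\sigma$. It follows that:

- $T$ is an $\mathbf R_0$-pair;
- the solutions of $Tz=q$ in $\mathcal C$ are the points $Z^\sigma$ with $\sigma$ positive;
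- the solutions of $Tz=-q$ in $\mathcal C$ are the points $-Z^\sigma$ with $\sigma$ negative.

Let $\sigma$ be positive, and let $u_\sigma(G):=X-Y$, where $(X,Y)=\phi_\sigma(G)$. Then
$$f_T\circ u_\sigma=T\phi_\sigma=FS_\rho\Psi_{\sigma,\delta}.$$
So $Z^\sigma$ is regular, and its index is the sign from Step 3 multiplied by $\operatorname{sgn}\det u_\sigma'(G^\sigma_\delta)$.

To control this last sign, note that congruence by $D$ has positive determinant. As $\delta\to0$, the map $D^{-1}u_\sigma D^{-1}$ converges, with its derivative, to
$$G\mapsto G\Sigma G^\top,$$
where $\Sigma$ is diagonal with entries $1$ on $\alpha$ and $-1$ on $\bar\alpha$. This map is nonsingular at every invertible upper triangular $G$. Indeed, if $H$ is upper triangular and $H\Sigma G^\top+G\Sigma H^\top=0$, then $G^{-1}H\Sigma$ is upper triangular and skew-symmetric, so $H=0$.

The upper triangular matrices with positive diagonal form a connected set. Hence, for small $\delta$, the sign of $\det u_\sigma'(G_\delta^\sigma)$ depends only on $\alpha$. All the solutions $Z^\sigma$ of type $\mathfrak t$ therefore have the same index.

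By the choice of neighborhoods in Step 4, Proposition 2 applies to $T$, $q$, $\ell$ and each of $\tau_1,\tau_2$. The two partial sums differ exactly by the terms of type $\mathfrak t$. Thus
$$\nu=\big|\deg f_{T_{\tau_2}}-\deg f_{T_{\tau_1}}\big|\le2\Delta(\mathcal S^n),$$
and (5) completes the proof. ∎

**Corollary 1.** *There are linear transformations $M_n$ on $\mathcal S^n$ with the $\mathbf R_0$ property such that, for almost every $(w,q)\in\mathcal S^n_+\times\mathcal S^n$, the system*
$$x\ge0,\quad y\ge0,\quad x\circ y=w,\quad x=M_ny+q$$
*has at least $(\pi/2-o(1))^{n(n+1)/2}$ solutions. The same holds for $w=0$ and almost every $q$.*

**Proof.** Choose $\{I,-M_n\}$ of absolute degree $\Delta(\mathcal S^n)$, and apply Proposition 3(a) and (1). ∎

**Corollary 2.** *On the algebras of complex and of quaternionic Hermitian $n\times n$ matrices, $\log\Delta(V)$ is of exact order $n^2$.*

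**Proof.** Both algebras contain $\mathcal S^n$. Apply Theorem 1 and parts (a) and (c) of Proposition 3. ∎

**Remarks.** The value $\delta(105,20,10)>1.6\cdot10^{41}$ computed in [1] already gives $\Delta(\mathcal S^{20})>10^{13}$. On $\mathbb R^{20}$, which has the same rank, no degree exceeds $2^{20}$. The proof also shows that the complex count is attained over the reals: for the map $T$ of Step 5, all $N_n$ solutions of $XY=0$, $T(X,Y)=q$ are real.

## 6 $\mathbf R_0$-pairs over the Jordan spin algebra

Let $V=\mathcal L^d$ with $d\ge2$, and put $J:=\operatorname{diag}(1,-1,\dots,-1)$. Then $V_+=\{y:y_1\ge0,\ \langle Jy,y\rangle\ge0\}$ is the Lorentz cone. The points of $\mathcal C$ with both components nonzero are $(\lambda Jy,y)$, where $\lambda>0$ and $0\ne y\in\partial V_+$. This leads to the pencil $\lambda J-M$, which Yang and Yuan [18] used to study uniqueness. It also computes the degree.

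**Theorem 2.** *Let $T=\{I,-M\}$. Suppose that the complex eigenvalues of $JM$ are simple and nonzero, and that $\langle Jv,v\rangle\ne0$ for each real eigenvector $v$. Let $\lambda_1>\dots>\lambda_k$ be the positive eigenvalues, with eigenvectors $v_1,\dots,v_k$. Then $T$ is an $\mathbf R_0$-pair, and*
$$\deg f_T=\sum_{j\,:\,\langle Jv_j,v_j\rangle>0}(-1)^{j-1}.\tag{10}$$
*Consequently, $\Delta(\mathcal L^d)=\lceil d/2\rceil$.*

**Proof.** Put $Q:=JM$. A nonzero solution of $x=My$ in $\mathcal C$ would give either $My=0$ with $y\neq0$, or an eigenvector of $Q$ in $\partial V_+$. So $T$ is an $\mathbf R_0$-pair.

Choose a regular value $q$ outside the ranges of the matrices $\lambda_jJ-M$. For $\lambda\ge0$ different from the $\lambda_j$, set
$$y(\lambda):=(\lambda I-Q)^{-1}Jq,\qquad\chi(\lambda):=\det(\lambda I-Q),\qquad h(\lambda):=\langle Jy(\lambda),y(\lambda)\rangle.$$
Let $\varphi(\lambda):=\operatorname{sgn}\chi(\lambda)$ if $y(\lambda)\in V_+$, and $\varphi(\lambda):=0$ otherwise. By regularity, neither $q$ nor $y(0)$ lies in $\partial V_+$. The equation $Tz=q$ has three kinds of solutions in $\mathcal C$.

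First, $(q,0)$ is a solution when $q\in V_+$, and then its index is $1$. Since $\lambda y(\lambda)\to Jq$, it contributes $\varphi(\infty)$ to (1).

Second, $(0,y(0))$ is a solution when $y(0)\in V_+$, and then its index is $\operatorname{sgn}\det M$. Since $\chi(0)=-\det M$, it contributes $-\varphi(0)$.

The remaining solutions correspond to the numbers $\lambda>0$ with $y=y(\lambda)\in\partial V_+$. Near such a solution, use $(y,\lambda)\in\partial V_+\times(0,\infty)$ as coordinates, so that $u=(\lambda J-I)y$ and $f_T(u)=(\lambda J-M)y$. For a basis $b_1,\dots,b_{d-1}$ of the tangent space $(Jy)^\perp$, the latter map has Jacobian
$$\det J\cdot\det\big[(\lambda I-Q)b_1,\dots,(\lambda I-Q)b_{d-1},\,y\big]=c\,\big\langle Jy,\operatorname{adj}(\lambda I-Q)\,y\big\rangle,$$
where $c\ne0$ does not depend on $M$. Taking $M=I$ gives the Jacobian of the coordinate map, which is $2c\,y_1^2(\lambda+1)^{d-2}$. As $y'(\lambda)=-(\lambda I-Q)^{-1}y(\lambda)$, the index of the solution is $-\operatorname{sgn}(\chi(\lambda)h'(\lambda))$. This is the negative of the jump of $\varphi$ at $\lambda$.

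The jumps of $\varphi$ add up to $\varphi(\infty)-\varphi(0)$, and its only other jumps occur at the $\lambda_j$. So (1) shows that $\deg f_T$ is the sum of the jumps at $\lambda_1,\dots,\lambda_k$.

Near $\lambda_j$, we have $y(\lambda)=c_jv_j/(\lambda-\lambda_j)+O(1)$, where $c_j\ne0$ by the choice of $q$. If $\langle Jv_j,v_j\rangle<0$, then $\varphi$ vanishes on both sides of $\lambda_j$. If $\langle Jv_j,v_j\rangle>0$, then $y(\lambda)\in V_+$ on exactly one side. The sign of $\chi$ changes from $(-1)^j$ to $(-1)^{j-1}$ at $\lambda_j$, so the jump is $(-1)^{j-1}$ whichever side this is. This proves (10).

The matrices $M$ satisfying the hypotheses are dense, and the degree is locally constant. Hence (10) gives $\Delta(\mathcal L^d)\le\lceil d/2\rceil$. For equality, choose a basis $v_1,\dots,v_d$ with $\langle Jv_j,v_j\rangle$ positive for odd $j$ and negative for even $j$, and define $M$ by $JMv_j=(d+1-j)v_j$. ∎

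**Concluding Remarks.** The maximum degree of an $\mathbf R_0$-pair is linear in the dimension for Lorentz cones. It is exponential in the dimension for the three infinite families of matrix algebras, with base $\pi/2$ in the real symmetric case. We have not determined the base for complex or quaternionic matrices. Since $\mathcal S^2\cong\mathcal L^3$, Theorem 2 gives $\Delta(\mathcal S^2)=2$; the exact value of $\Delta(\mathcal S^n)$ for $n\ge3$ remains open.

## References

1. H.-C. Graf von Bothmer, K. Ranestad, A general formula for the algebraic degree in semidefinite programming, *Bull. London Math. Soc.* 41 (2009); arXiv:math/0701877.
2. N. G. de Bruijn, On some multiple integrals involving determinants, *J. Indian Math. Soc.* 19 (1955).
3. X. Chi, M. S. Gowda, J. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, arXiv:1710.03162.
4. A. Conca, Gröbner bases of ideals of minors of a symmetric matrix, *J. Algebra* 166 (1994).
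5. J. Draisma, A tropical approach to secant dimensions, *J. Pure Appl. Algebra* 212 (2008).
6. J. Faraut, A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
7. H. Fawzi, M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, arXiv:1705.06996.
8. W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.
9. R. Howe, On a class of linear complementarity problems of variable degree, in *Homotopy Methods and Global Convergence*, Plenum, 1983.
10. Z. Kabluchko, J. Prochno, C. Thäle, Intersection of unit balls in classical matrix ensembles, *Israel J. Math.* 239 (2020); arXiv:1804.03466.
11. W. D. Morris, Jr., On the maximum degree of an LCP map, *Math. Oper. Res.* 15 (1990).
12. J. Nie, K. Ranestad, B. Sturmfels, The algebraic degree of semidefinite programming, *Math. Program.* 122 (2010); arXiv:math/0611562.
13. C. Okonek, A. Teleman, A wall crossing formula for degrees of real central projections, arXiv:1206.4271.
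14. E. Soprunova, F. Sottile, Lower bounds for real solutions to sparse polynomial systems, *Adv. Math.* 204 (2006); arXiv:math/0409504.
15. J. R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, *Adv. Math.* 83 (1990).
16. B. Sturmfels, On the number of real roots of a sparse polynomial system, in *Hamiltonian and Gradient Flows, Algorithms and Control*, Amer. Math. Soc., 1994.
17. B. Sturmfels, S. Sullivant, Combinatorial secant varieties, *Pure Appl. Math. Q.* 2 (2006).
18. W. H. Yang, X. Yuan, The GUS-property of second-order cone linear complementarity problems, *Math. Program.* 141 (2013).
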